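\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,cite}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal Complexity of Variance Reduction\\ under Rough Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding an $\epsilon$-stationary point of a smooth non-convex risk takes order $\epsilon^{-4}$ stochastic gradients when only the variance of the gradient noise is bounded, and order $\epsilon^{-3}$ when the noise is also Lipschitz in mean square. Losses with kinks fall between these cases, since their noise is typically only H\"older continuous, with exponent $\beta=1/2$. We determine the optimal complexity for every exponent. It is $\Theta(\epsilon^{-3})$ for $\beta>1/2$, $\Theta(\epsilon^{-3}\log^2(1/\epsilon))$ for $\beta=1/2$, and $\Theta(\epsilon^{-4+2\beta})$ for $\beta<1/2$. All three follow from one expression that is tight up to absolute constants. The upper bound uses a snapshot at every dyadic distance from the current model. The lower bound holds for all randomized algorithms, including those that revisit samples, and rests on a new construction that charges separately for each distance.
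\end{abstract}

\section{Introduction}
Let $Q(w;\x)$ be the loss of a model $w\in\R^M$ on a random sample $\x$. Our task is to find a model $\widehat{\w}$ such that
\begin{align}\label{eq:goal}
\E\|\nabla J(\widehat{\w})\|\le\epsilon,\qquad\text{where}\quad J(w)=\E\,Q(w;\x)
\end{align}
is smooth but need not be convex. Stochastic gradient descent (SGD) achieves this with $O(\epsilon^{-4})$ gradient evaluations~\cite{ghadimi}.

Variance reduction lowers the cost by evaluating the same sample at the current model and at an earlier \emph{snapshot} $\bar w$~\cite{svrg,sarah}. Recursive and nested versions need order $\epsilon^{-3}$ evaluations, in some cases up to logarithms~\cite{spider,snvrg,storm}. They rely on \emph{mean-squared smoothness}:
\begin{align}\label{eq:mss}
\E\|\nabla Q(w;\x)-\nabla Q(\bar w;\x)\|^2\le\bar\delta^{\,2}\|w-\bar w\|^2 .
\end{align}
Arjevani et al.~\cite{arjevani} proved that $\epsilon^{-3}$ is optimal with~\eqref{eq:mss}, and that $\epsilon^{-4}$ is optimal without it.

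Many losses lie strictly between these cases. For a ReLU unit or a truncated absolute loss, averaging over continuous data can make $J$ smooth, while $\nabla Q$ jumps between $w$ and $\bar w$ with probability proportional to $\|w-\bar w\|$. The left-hand side of~\eqref{eq:mss} is then linear in the distance, so~\eqref{eq:mss} fails for every $\bar\delta$. Its relaxation to moments of order $q\in(1,2]$~\cite{he} fails for the same reason. Recent adaptive methods attain each of the two known rates without being told which applies~\cite{jiang}. To our knowledge, the optimal rate between them has not been determined.

A related estimator is $\alpha$-SVRG. Following the weak performance of SVRG in deep learning~\cite{defazio}, Yin et al.~\cite{yin} scaled its control variate by a coefficient $\alpha\in[0,1]$:
\begin{align}\label{eq:alphasvrg}
\nabla Q(w;\x)-\alpha\nabla Q(\bar w;\x)+\alpha\nabla J(\bar w).
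\end{align}
Xiao, Park and Vlaski~\cite{xiao} analyzed this estimator for strongly convex finite sums of smooth losses. They split its noise into an SVRG part of weight $\alpha$ and an SGD part of weight $1-\alpha$. The split itself requires no smoothness. It therefore measures the usefulness of a snapshot at any distance, however rough the noise is.

We show that the modulus of continuity of the gradient noise, summed over dyadic distances with suitable weights, determines the complexity of~\eqref{eq:goal}. In particular, the rate $\epsilon^{-3}$ survives for every H\"older exponent above $1/2$. At the exponent $1/2$, the price is exactly a factor of order $\log^2(1/\epsilon)$.

The upper bound combines known tools, and the split of~\cite{xiao} extends it to coefficients $\alpha<1$. Nested snapshots are due to~\cite{snvrg}, a binary-tree form appears in~\cite{asi}, and a recursive form of~\eqref{eq:alphasvrg} with a one-step lag is STORM~\cite{storm}. The batch allocation is that of multilevel Monte Carlo~\cite{giles}, which has a similar three-case cost, and the descent inequality is from~\cite{mehta}. Most of our work is in the lower bound. Like~\cite{woodworth,carmon,arjevani}, it hides a chain of random vectors. Its new ingredient is a noise field that hides information at many length scales and lets each query help at only $O(1)$ of them on average.

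\section{Preliminaries}
This section fixes the problem class and recalls the two known rates.

\subsection{Regularity Conditions}
\begin{assumption}[Smooth risk]\label{as:risk}
The gradient $\nabla J$ is $\delta$-Lipschitz, and $J(0)-\inf J\le\Delta$.
\end{assumption}

\begin{assumption}[Rough gradient noise]\label{as:noise}
At each $w$, the gradient $\nabla Q(w;\x)$ exists almost surely. The noise $s(w;\x)=\nabla Q(w;\x)-\nabla J(w)$ has mean zero and satisfies
\begin{align}
\E\|s(w;\x)\|^2\le\sigma^2,\qquad
\E\|s(w;\x)-s(\bar w;\x)\|^2\le\omega(\|w-\bar w\|)^2 .
\end{align}
\end{assumption}

Throughout, the modulus $\omega$ is positive and non-decreasing on $(0,\infty)$, the ratio $\omega(r)/r$ is non-increasing, and $\log\omega(r)$ is concave in $\log r$. It reaches the trivial value $2\sigma$ at some distance $R$ and is constant afterwards. The main example is the H\"older modulus
\begin{align}\label{eq:holder}
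\omega(r)=2\sigma\min\{1,(r/R)^\beta\},\qquad\beta\in[0,1].
\end{align}
The case $\beta=0$ bounds only the variance, and $\beta=1$ implies~\eqref{eq:mss}.

\subsection{Gradient Complexity}
Let $\x_1,\x_2,\dots$ be independent copies of $\x$. A query is a pair $(w,n)$, and its answer is $Q(w;\x_n)$ together with $\nabla Q(w;\x_n)$. Queries may be randomized and adaptive, and an index $n$ may be reused at any time. The \emph{gradient complexity} $N^o$ is the least $N$ such that, in every dimension, some algorithm with at most $N$ queries achieves~\eqref{eq:goal} on all problems satisfying the assumptions. The algorithm knows $\Delta,\delta,\sigma,\omega$ and $\epsilon$.

The next two results serve only for comparison. Their lower bounds were proved for algorithms that submit all queries to a sample at once. Both assume that $\epsilon$ is sufficiently small.

\begin{theorem}[Bounded variance~\cite{ghadimi,arjevani}]\label{th:sgd}
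Under Assumption~\ref{as:risk} and the variance bound alone, the optimal complexity is $\Theta(\Delta\delta\sigma^2/\epsilon^4)$.
\end{theorem}

\begin{theorem}[Mean-squared smoothness~\cite{spider,arjevani}]\label{th:mss}
With initial gap at most $\Delta$, the variance bound and~\eqref{eq:mss}, the optimal complexity is $\Theta(\Delta\bar\delta\sigma/\epsilon^3)$.
\end{theorem}

\section{Complexity Analysis under Rough Gradient Noise}
We proceed from a noise bound to a convergence guarantee, and then show that the guarantee cannot be improved. Sec.~\ref{sec:proofs} contains the proofs.

\begin{lemma}[Residual noise of $\alpha$-SVRG]\label{le:noise}
If $\|w-\bar w\|\le r$ and $\alpha\in[0,1]$, then
\begin{align}
\E\|s(w;\x)-\alpha s(\bar w;\x)\|^2\le\alpha\,\omega(r)^2+(1-\alpha)\sigma^2 .
\end{align}
The right-hand side is at most $\frac54\omega(r)^2$ whenever $\alpha\ge1-\omega(r)^2/(4\sigma^2)$.
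\end{lemma}

The algorithm, \emph{nested $\alpha$-SVRG}, starts from $\w_0=0$ and the average $\g_0$ of $b$ sample gradients at that point. For $i\ge1$, let $2^\ell$ be the largest power of two dividing $i$. The snapshot for iteration $i$ is $\w_{i-2^\ell}$. With $b_\ell$ fresh samples $\x_{i,n}$, set
\begin{subequations}\label{eq:alg}
\begin{align}
\w_i&=\w_{i-1}-\mu\,\g_{i-1}/\|\g_{i-1}\|,\\
\g_i&=\frac1{b_\ell}\sum_{n=1}^{b_\ell}\Big(\nabla Q(\w_i;\x_{i,n})-\alpha_\ell\nabla Q(\w_{i-2^\ell};\x_{i,n})\Big)+\alpha_\ell\,\g_{i-2^\ell},
\end{align}
\end{subequations}
where no step is taken if $\g_{i-1}=0$. This is~\eqref{eq:alphasvrg} with the snapshot gradient replaced by its own estimate. The snapshot lies within distance $r_\ell=2^\ell\mu$ of $\w_i$.

\begin{theorem}[Convergence of nested $\alpha$-SVRG]\label{th:conv}
Under Assumptions~\ref{as:risk} and~\ref{as:noise}, for any $\alpha_\ell\in[0,1]$ and any positive batch sizes,
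\begin{align}\label{eq:conv}
\frac1T\sum_{i=0}^{T-1}\E\|\nabla J(\w_i)\|\le\frac{\Delta}{\mu T}+\frac{\delta\mu}2
+2\bigg(\frac{\sigma^2}{b}+\sum_{\ell\ge0}\frac{\alpha_\ell\,\omega(r_\ell)^2+(1-\alpha_\ell)\sigma^2}{b_\ell}\bigg)^{1/2}.
\end{align}
\end{theorem}

From now on, take $\mu=\epsilon/\delta$ and define
\begin{align}\label{eq:Lambda}
\Lambda=\sum_{\ell\ge0}\frac{\omega(r_\ell)}{\sqrt{r_\ell}},\qquad
N^\star=\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\delta}{\epsilon^2}+\frac{\Delta\Lambda^2}{\epsilon^3}.
\end{align}

\begin{corollary}[Gradient complexity of nested $\alpha$-SVRG]\label{co:upper}
Suppose $\Delta\delta\ge\epsilon^2$, and choose
\begin{align}\label{eq:params}
T=\Big\lceil\frac{4\Delta\delta}{\epsilon^2}\Big\rceil,\quad
b=\Big\lceil\frac{128\sigma^2}{\epsilon^2}\Big\rceil,\quad
b_\ell=\Big\lceil\frac{160\Lambda\,\omega(r_\ell)\sqrt{r_\ell}}{\epsilon^2}\Big\rceil,\quad
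\alpha_\ell\in\Big[1-\frac{\omega(r_\ell)^2}{4\sigma^2},\,1\Big].
\end{align}
Then a uniformly chosen iterate among $\w_0,\dots,\w_{T-1}$ satisfies~\eqref{eq:goal}, and $O(N^\star)$ queries are used.
\end{corollary}

\begin{theorem}[Matching lower bound]\label{th:lower}
There are absolute constants $c,C>0$ such that $N^o\ge cN^\star$ whenever $\Delta\delta\ge C\epsilon^2$.
\end{theorem}

For the modulus~\eqref{eq:holder}, the terms of $\Lambda$ equal $2\sigma R^{-\beta}r_\ell^{\beta-1/2}$ while $r_\ell\le R$, and $2\sigma r_\ell^{-1/2}$ afterwards. Summing the two geometric series gives the following rates.

\begin{corollary}[Optimal complexity under H\"older noise]\label{co:holder}
Let $\omega$ be given by~\eqref{eq:holder}, with $\Delta\delta\ge C\epsilon^2$ and $R\delta\ge2\epsilon$. Up to constants depending only on $\beta$,
\begin{align}\label{eq:three}
N^o\asymp\frac{\sigma^2+\Delta\delta}{\epsilon^2}+\frac{\Delta\sigma^2}{R\,\epsilon^3}\cdot
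\begin{cases}
1,&\beta>1/2,\\
\log^2(R\delta/\epsilon),&\beta=1/2,\\
(R\delta/\epsilon)^{1-2\beta},&\beta<1/2.
\end{cases}
\end{align}
\end{corollary}

At $\beta=0$ this is the rate of Theorem~\ref{th:sgd}. At $\beta=1$ it is the rate of Theorem~\ref{th:mss}, with the Lipschitz constant $2\sigma/R$ of the noise in place of $\bar\delta$.

\subsection{Take-Away}
The samples spent on snapshots at distance $r_\ell$ are, up to rounding, proportional to the $\ell$-th term of $\Lambda$. For $\beta>1/2$ they go mostly to distances near $R$, and for $\beta<1/2$ to the nearest snapshot. For $\beta=1/2$, all distances between $\mu$ and $R$ receive the same share.

Using many distances matters. With one snapshot renewed every $m$ steps, the same variance calculation asks for order $(\sigma^2/m+\omega(m\mu)^2)/\epsilon^2$ queries per step. Chaining one-step differences, as in~\cite{spider}, asks for $(\sigma^2/m+m\,\omega(\mu)^2)/\epsilon^2$. At $\beta=1/2$, the best $m$ gives a total of $\epsilon^{-7/2}$ in both calculations.

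The interval in~\eqref{eq:params} shows how much SGD noise can be retained without affecting the order of the complexity. Every coefficient in it is order-optimal, including $\alpha_\ell=1$. For $\beta=1/2$ its lower end is $\max\{0,1-r_\ell/R\}$. Reliance on a snapshot may thus fall linearly with $r_\ell$, and snapshots with $r_\ell\ge R$ can be discarded.

\section{Proofs}\label{sec:proofs}
Below, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\subsection{Proof of Lemma~\ref{le:noise}}
As in~\cite{xiao}, write $s(w)-\alpha s(\bar w)=\alpha(s(w)-s(\bar w))+(1-\alpha)s(w)$ and apply Jensen's inequality. The last claim follows from $\alpha\le1$ and $(1-\alpha)\sigma^2\le\omega(r)^2/4$.

\subsection{Proof of Theorem~\ref{th:conv}}
Let $\e_i=\g_i-\nabla J(\w_i)$. By~\eqref{eq:alg},
\begin{align}
\e_i=\alpha_\ell\,\e_{i-2^\ell}+\frac1{b_\ell}\sum_{n=1}^{b_\ell}\big(s(\w_i;\x_{i,n})-\alpha_\ell s(\w_{i-2^\ell};\x_{i,n})\big).
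\end{align}
Given the earlier samples, the summands are independent and centered. Lemma~\ref{le:noise} therefore gives
\begin{align}
\E\|\e_i\|^2\le\E\|\e_{i-2^\ell}\|^2+\frac{\alpha_\ell\,\omega(r_\ell)^2+(1-\alpha_\ell)\sigma^2}{b_\ell}.
\end{align}
Passing from $i$ to $i-2^\ell$ removes the lowest non-zero binary digit of $i$. Each level thus occurs at most once on the way to $0$. Since $\E\|\e_0\|^2\le\sigma^2/b$, the quantity in parentheses in~\eqref{eq:conv} bounds $\E\|\e_i\|^2$.

If $\g_i\ne0$, then $\langle\nabla J(\w_i),\g_i/\|\g_i\|\rangle\ge\|\g_i\|-\|\e_i\|\ge\|\nabla J(\w_i)\|-2\|\e_i\|$. Smoothness yields
\begin{align}
J(\w_{i+1})\le J(\w_i)-\mu\|\nabla J(\w_i)\|+2\mu\|\e_i\|+\delta\mu^2/2 .
\end{align}
This also holds if $\g_i=0$. Taking expectations and summing over $i$ proves~\eqref{eq:conv}.

\subsection{Proof of Corollary~\ref{co:upper}}
By Lemma~\ref{le:noise}, the quantity in parentheses in~\eqref{eq:conv} is at most $\epsilon^2/128+\frac54\epsilon^2/160=\epsilon^2/64$. The right-hand side is then at most $\epsilon/4+\epsilon/2+\epsilon/4$. At most $T/2^\ell$ iterations have level $\ell$, so the number of queries is at most
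\begin{align}
b+2T+\frac{320\,T\Lambda}{\epsilon^2}\sum_{\ell\ge0}\frac{\omega(r_\ell)\sqrt{r_\ell}}{2^\ell}
=b+2T+\frac{320\,T\mu\Lambda^2}{\epsilon^2}.
\end{align}
This is $O(N^\star)$ because $T\mu\le5\Delta/\epsilon$.

\subsection{Proof of Theorem~\ref{th:lower}}
We rescale the following statement, which is proved in Sec.~\ref{sec:hard}.

\begin{proposition}[Hard instance]\label{pr:hard}
Let $T,K,j_0\ge1$ be integers, let $a>0$, and put $\mathcal J=\{j_0,\dots,j_0+3K-3\}$. Suppose that
\begin{align}\label{eq:budget}
N<c\max\{T,\;aK^2T,\;a2^{j_0}\}.
\end{align}
Then there is a dimension in which, for every algorithm with $N$ queries, some loss with risk $F$ and centered gradient noise $s$ has the following properties.
\begin{enumerate}
\item[(i)] $\nabla F$ is $C$-Lipschitz, and $F(0)-\inf F\le CT$.
\item[(ii)] $\E\|s(w)\|^2\le C\sum_{j\in\mathcal J}a2^j$, and with $h=\|w-\bar w\|$,
\begin{align}\label{eq:hardmod}
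\E\|s(w)-s(\bar w)\|^2\le C\sum_{j\in\mathcal J}a2^j\min\{1,h^2/4^j\}.
\end{align}
\item[(iii)] With probability at least $1/2$, the output satisfies $\|\nabla F(\widehat{\w})\|\ge c_0$, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{proposition}

Replace this loss by $\kappa\rho\,Q(w/\rho;\x)$, where $\kappa=4\epsilon/c_0$ and $\rho=2^p\mu$. For a large enough absolute integer $p$, the new risk has a $\delta$-Lipschitz gradient. Its initial gap is at most $\Delta$ for an integer $T\asymp\Delta/(\kappa\rho)\asymp\Delta\delta/\epsilon^2$. By (iii), the expected gradient norm at the output is at least $2\epsilon$.

To check the noise, put $\tilde\omega(h)=\omega(\rho h)/\kappa$ and $a_j=\tilde\omega(2^j)^2/2^j$. Choose
\begin{align}\label{eq:choicea}
a=c_1\min_{j\in\mathcal J}a_j .
\end{align}
The terms in~\eqref{eq:hardmod} decay geometrically on both sides of the largest one. Each is at most
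$c_1\tilde\omega(2^j)^2\min\{1,h^2/4^j\}\le c_1\tilde\omega(h)^2$,
by the two monotonicity properties of $\omega$. Likewise, $\sum_{j\in\mathcal J}a2^j\le8c_1\sigma^2/\kappa^2$. Assumption~\ref{as:noise} thus holds for a small absolute $c_1$, whatever $K$ and $j_0$ are. It remains to choose these two integers.

First take $K=1$ and $2^{j_0}\rho\ge R$. Then $a2^{j_0}\asymp\sigma^2/\epsilon^2$, and~\eqref{eq:budget} gives $N^o\ge c(\sigma^2+\Delta\delta)/\epsilon^2$.

Next, the sequence $(a_j)_{j\ge1}$ is log-concave and tends to zero. Let its maximum $a_*$ be attained at $j_*$. The indices with $a_j\ge a_*/2$ form an interval, say of $n$ integers. Log-concavity gives $a_j\le a_*2^{-|j-j_*|/n}$ for $|j-j_*|\ge n$, and hence $\sum_j\sqrt{a_j}\le Cn\sqrt{a_*}$. Take $K=\lceil n/3\rceil$ and place $\mathcal J$ inside this interval. Then
\begin{align}
aK^2\ge c\Big(\sum_{j\ge1}\sqrt{a_j}\Big)^2
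=\frac{c\rho}{\kappa^2}\Big(\sum_{\ell>p}\frac{\omega(r_\ell)}{\sqrt{r_\ell}}\Big)^2
\ge\frac{c\rho}{\kappa^2}\,2^{-(p+1)}\Lambda^2,
\end{align}
where the last step uses that $\omega$ is non-decreasing. Therefore $N^o\ge c\,aK^2T\ge c\Delta\Lambda^2/\epsilon^3$. The two choices together prove the theorem.

\subsection{Proof of Proposition~\ref{pr:hard}}\label{sec:hard}
The instance has $T$ positions along a scalar coordinate $u$. Each position has one hidden \emph{key} and $K$ hidden \emph{codes}, one for each length scale. A key can be obtained only after the preceding key and more than a quarter of the position's codes, and codes are seen only through noise. One factor $K$ in~\eqref{eq:budget} arises because each code has amplitude $K^{-1/2}$. The other arises because a query cannot serve many scales at once.

\subsubsection{Construction}
Fix a smooth non-decreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Put
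\begin{align}
\chi(u)=S(2-|u|),\qquad P(u)=S(u+1)-S(u).
\end{align}
Then $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. The integer translates of $P$ form a partition of unity, and $P=0$ outside $(-1,1)$.

Fix also a smooth radial map $\pi:\R^d\to\R^d$ whose radial profile is concave, equals the identity on $[0,5]$ and is constant on $[6,\infty)$. It satisfies $\|\pi\|\le6$ and $\|D\pi\|\le1$, and $D\pi$ is $C$-Lipschitz.

There are $K$ levels, $\ell=j_0+K-1,\dots,j_0+2K-2$. The model is $w=(u,y,z)$. Here $u\in\R$, the vector $y$ has $3K$ blocks $y_i\in\R^d$ indexed by $i=(\ell,\tau)$ with $\tau\in\{0,1,2\}$, and $z$ has blocks $z_1,\dots,z_T\in\R^d$. In an expression involving block $i$, the symbol $\ell$ denotes its level.

The hidden vectors in $\R^d$ are the keys $v_1,\dots,v_T$ and the codes $\theta_{\ell,k}$ for $0\le k\le\lceil T/2^\ell\rceil$. Until the last step they are fixed and have norm at most $2$. Define
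\begin{align}
W_{\ell,k}(u)=\chi(u/2^\ell-k),\qquad
\Theta_{(\ell,\tau)}(u)=\sum_{k\equiv\tau\ (\mathrm{mod}\ 3)}W_{\ell,k}(u)\,\theta_{\ell,k}.
\end{align}
At most two summands are non-zero, so $\|\Theta_i\|\le4$, $\|\Theta_i'\|\le C2^{-\ell}$ and $\|\Theta_i''\|\le C4^{-\ell}$.

The codes of position $t$ are $\theta_{\ell,k(\ell,t)}$, where $k(\ell,t)=\lfloor t/2^\ell+1/2\rfloor$. A code of level $\ell$ belongs to at most $2^\ell$ positions. Since $2^\ell\ge2$,
\begin{align}\label{eq:plateau}
\Theta_{(\ell,\,k\bmod3)}(u)=\theta_{\ell,k}\qquad\text{if }k=k(\ell,t)\text{ and }|u-t|\le1 .
\end{align}
Proximity to the hidden vectors is measured by
\begin{align}
\psi_{\ell,k}=\chi\big(4\|\sqrt K\,y_{(\ell,\,k\bmod3)}-\theta_{\ell,k}\|\big),\quad
\lambda_t=\chi\big(4\|z_t-v_t\|\big),\quad
\Gamma_t=S\Big(\frac4K\sum_\ell\psi_{\ell,k(\ell,t)}-1\Big).
\end{align}
Set $\lambda_t=1$ for $t\le0$ and $\lambda_t=0$ for $t>T$. Let $R_\ell=2^{\ell+K-1}$ and $\pi_\ell(\cdot)=R_\ell\,\pi(\cdot/R_\ell)$. The risk is
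\begin{align}
F=F_1+AF_2+F_3-\eta F_4,
\end{align}
with absolute constants $A,\eta>0$ fixed below and
\begin{subequations}
\begin{align}
F_1&=\tfrac12\|y\|^2-K^{-1/2}\sum_i\langle\Theta_i(u),\pi_\ell(y_i)\rangle,\\
F_2&=\int_0^u\sum_{t\in\mathbb Z}(1-2\lambda_t)P(u'-t)\,du',\\
F_3&=\tfrac12\sum_{t=1}^T\max\{0,\|z_t\|-2\}^2,\\
F_4&=\sum_{t=1}^T\chi(u-t)\,(\lambda_{t-1}+\lambda_{t+1})\,\Gamma_t\,e^{-\|z_t-v_t\|^2}.
\end{align}
\end{subequations}

For the noise, let $Z$ be the centered stationary Gaussian process on $\R$ with unit variance and spectral density proportional to $(1+\xi^2)^{-4}$. Its paths are twice continuously differentiable, and $Z'$ and $Z''$ have finite variance. With independent copies $Z_m$, define
\begin{align}\label{eq:process}
\Xi_\ell(u)=\sum_{|m|<K}\sigma_{\ell,m}\,Z_m(u/2^{\ell+m}),\qquad\sigma_{\ell,m}^2=a\,2^{\ell+m-|m|/2}.
\end{align}
A sample $\x$ consists of independent $\R^d$-valued processes $X_i$, one per block. The coordinates of $X_i$ are independent copies of $d^{-1/2}\Xi_\ell$. The loss is
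\begin{align}
Q(w;\x)=F(w)-\sum_i\langle X_i(u),\pi_\ell(y_i)\rangle .
\end{align}

\subsubsection{Property (i)}
In $F_1$, the second derivative in $u$ is at most $C\sum_\ell R_\ell4^{-\ell}\le C$ in absolute value, because $\ell\ge K$. The mixed derivative has norm at most $C(\sum_\ell4^{-\ell})^{1/2}$, and the Hessian in $y$ is block diagonal with bounded blocks.

In $F_2$, the derivative in $u$ involves at most two indices $t$, and the Hessian in $z$ is block diagonal with bounded blocks. The gradient of $F_3$ is $1$-Lipschitz.

The $K$ functions $\psi$ in $\Gamma_t$ depend on distinct blocks. Each has gradient norm at most $C\sqrt K$ and Hessian norm at most $CK$, so their average has gradient and Hessian of norm at most $C$. At most four terms of $F_4$ are active at any $u$. Hence $F_4$ and its first two derivatives are bounded by $C$. Fix $\eta\in(0,1]$ so that $\eta\|\nabla F_4\|\le1/16$.

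Finally, $F(0)\le0$, while $F_1\ge\frac12\|y\|^2-7\|y\|$, $F_2\ge-(T+1)$ and $F_3\ge0$. This proves (i).

\subsubsection{Property (ii)}
The noise in block $y_i$ is $-D\pi(y_i/R_\ell)^\top X_i(u)$. We have
\begin{align}
\E\|X_i(u)\|^2&=\sum_m\sigma_{\ell,m}^2\le C\sigma_{\ell,K-1}^2,\\
\E\|X_i(u)-X_i(\bar u)\|^2&\le C\sum_m\sigma_{\ell,m}^2\min\{1,h^2/4^{\ell+m}\}.\label{eq:incr}
\end{align}
The matrix $D\pi(y_i/R_\ell)$ changes by at most $C\min\{1,h/R_\ell\}$. Its contribution to the mean-square increment is therefore at most a constant times the term $m=K-1$ of~\eqref{eq:incr}. For each $j\in\mathcal J$,
\begin{align}
\sum_{\ell+m=j}\sigma_{\ell,m}^2\le a2^j\sum_{m\in\mathbb Z}2^{-|m|/2}\le Ca2^j .
\end{align}
Summing over blocks gives both bounds of (ii) for the $y$-components.

The $z$-components have no noise. The $u$-component is $-\sum_i\langle X_i'(u),\pi_\ell(y_i)\rangle$. With the other parameters fixed, its variance is $O(1/d)$ and its mean-square increment is $O(\min\{1,h^2\}/d)$, uniformly in $w$ and $\bar w$. These terms are absorbed in (ii) for large $d$.

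\subsubsection{A small gradient requires the last key}
\begin{lemma}\label{le:large}
There are absolute constants $A,c_0>0$ such that $\|\nabla F(w)\|\ge c_0$ whenever $\lambda_T=0$.
\end{lemma}

\begin{proof}
Let $c_0=\eta e^{-25}$, and suppose that $\lambda_T=0$ and $\|\nabla F(w)\|<c_0$. The vector $\nabla_yF_1$ then has norm at most $1/8$. Its blocks are
\begin{align}
\zeta_i=y_i-K^{-1/2}D\pi(y_i/R_\ell)^\top\Theta_i(u).
\end{align}
It follows that $\|y_i\|<5$ and $\|y\|\le8$. In particular, $\pi_\ell$ is the identity near $y_i$, and $\zeta_i=y_i-K^{-1/2}\Theta_i(u)$.

These bounds give $|\partial_u(F_1-\eta F_4)|\le C_1$ for an absolute $C_1$. Choose $A=2(C_1+1)$, so that $|\partial_uF_2|\le1/2$. This says that a convex combination of $\lambda_{\lfloor u\rfloor}$ and $\lambda_{\lfloor u\rfloor+1}$ lies in $[1/4,3/4]$. We may therefore name these two indices $t$ and $t'$ so that $\lambda_t\le3/4$ and $\lambda_{t'}\ge1/4$. The first inequality forces $t\ge1$. The second and $\lambda_T=0$ force $t'\le T-1$, so $t\le T$. Also $|u-t|\le1$.

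By~\eqref{eq:plateau}, the codes of position $t$ satisfy $\|\sqrt Ky_i-\theta_{\ell,k}\|=\sqrt K\|\zeta_i\|$ in their respective blocks. Since $\sum_i\|\zeta_i\|^2\le1/64$, at most $K/4$ of these distances exceed $1/4$. Hence $\Gamma_t=1$.

Now $\|z_t-v_t\|>1/4$. Differentiate $F$ in $z_t$ along the unit vector pointing away from $v_t$. Both $\lambda_t$ and $e^{-\|z_t-v_t\|^2}$ are non-increasing in this direction, and both enter $F$ with non-positive coefficients. Their contributions are thus non-negative. The contribution of $F_3$ is at least $\max\{0,\|z_t\|-2\}^2/(\|z_t\|+2)$.

If $\|z_t\|\ge3$, the derivative is at least $1/5$. Otherwise $r=\|z_t-v_t\|$ lies in $(1/4,5)$, and the $t$-th term of $-\eta F_4$ contributes at least $\frac\eta4\cdot2re^{-r^2}\ge\eta e^{-25}$. Both cases contradict $\|\nabla F(w)\|<c_0$.
\end{proof}

\subsubsection{A query serves few levels}
For a finite set $U\subset\R$, let $\Sigma$ be the covariance matrix of $(\Xi_\ell(u))_{u\in U}$. It is invertible because the spectral density is positive. For a function $f$ with vector of values $f_U$ on $U$, define the seminorm
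\begin{align}\label{eq:seminorm}
\|f\|_{\ell,U}^2=f_U^\top\Sigma^{-1}f_U
=\sup_{\nu\ne0}\frac{\big(\sum_{u\in U}\nu_uf(u)\big)^2}{\operatorname{Var}\big(\sum_{u\in U}\nu_u\Xi_\ell(u)\big)} .
\end{align}
This is the Fisher information about a scalar $\theta$ in the observations $\theta f(u)+\Xi_\ell(u)$, $u\in U$. It is zero for empty $U$.

\begin{lemma}\label{le:info}
Every finite set $U\subset\R$ satisfies $\sum_{\ell,k}2^\ell\,\|W_{\ell,k}\|_{\ell,U}^2\le C|U|/a$.
\end{lemma}

\begin{proof}
Suppose $f(u)=\phi((u-u_0)/2^{\ell+m})$ with $|m|<K$, where $\phi$ is supported in $[-2,2]$ and its derivatives of orders $0$ to $4$ are bounded by $B$. Then $\int|\hat\phi(\xi)|^2(1+\xi^2)^4d\xi\le CB^2$. Keep only the $m$-th term of~\eqref{eq:process} in the denominator of~\eqref{eq:seminorm}. Fourier inversion and the Cauchy--Schwarz inequality in the numerator give
\begin{align}\label{eq:bump}
\|f\|_{\ell,U}^2\le CB^2/\sigma_{\ell,m}^2 .
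\end{align}

Fix $\ell$ and $k$, and write $r=2^\ell$ and $W=W_{\ell,k}$. If $W$ vanishes on $U$, its seminorm is zero. Otherwise pick $u_0\in U$ with $W(u_0)\ne0$. Let $m$ be the largest integer in $\{1,\dots,K-1\}$ for which no $u\in U$ satisfies
\begin{align}\label{eq:annulus}
r2^{-m}<|u-u_0|<r2^{m+1},
\end{align}
and let $m=0$ if there is no such integer. We claim that
\begin{align}\label{eq:onecode}
ar\,\|W\|_{\ell,U}^2\le C2^{-m/2}.
\end{align}
For $m=0$ this is~\eqref{eq:bump}. For $m\ge1$, the function $W$ agrees on $U$ with
\begin{align}
W(u_0)\,\chi\Big(\frac{u-u_0}{r2^m}\Big)+\big(W(u)-W(u_0)\big)\,\chi\Big(\frac{u-u_0}{r2^{-m}}\Big).
\end{align}
Indeed, both cutoffs equal $1$ within distance $r2^{-m}$ of $u_0$. At distance at least $r2^{m+1}\ge4r$, both cutoffs and $W$ vanish. By~\eqref{eq:bump}, the squared seminorms of the two terms are at most $C/\sigma_{\ell,m}^2$ and $C4^{-m}/\sigma_{\ell,-m}^2$. Both bounds equal $C2^{-m/2}/(ar)$, which proves~\eqref{eq:onecode}.

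Call an interval between consecutive points of $U$ a \emph{gap}, and put $q(x)=\min\{x,1/x\}^{1/2}$. If $m<K-1$, some $u'\in U$ satisfies~\eqref{eq:annulus} with $m+1$ in place of $m$. Walk from $u_0$ towards $u'$ across consecutive gaps until the distance first exceeds $r2^{-m-1}$. Each crossed gap has an endpoint within $3r$ of $kr$.

If all crossed gaps have length $g\le r$, subadditivity of the square root gives $\sum q(g/r)\ge2^{-(m+1)/2}$. Otherwise one of them has $r<g<r2^{m+2}$, and $q(g/r)\ge2^{-(m+2)/2}$. In both cases $2^{-m/2}\le2\sum q(g/r)$.

At a given level, each gap is charged by at most $14$ indices $k$, and at most $4|U|$ indices have $W$ non-zero somewhere on $U$. Including those with $m=K-1$, we obtain
\begin{align}
a2^\ell\sum_k\|W_{\ell,k}\|_{\ell,U}^2\le C\sum_{\text{gaps}}q(g/2^\ell)+C|U|\,2^{-(K-1)/2}.
\end{align}
Sum over the $K$ levels. The lemma follows because there are fewer than $|U|$ gaps, $\sum_{\ell\in\mathbb Z}q(g/2^\ell)\le C$, and $K2^{-(K-1)/2}\le C$.
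\end{proof}

\subsubsection{Property (iii)}
Draw all codes and keys independently from $\mathcal N(0,I_d/d)$. For the $n$-th sample, write $Y_{i,n}=K^{-1/2}\Theta_i+X_{i,n}$, and let $U_n$ be the set of $u$-coordinates at which it has been queried so far. The information collected about a code is
\begin{align}
\mathcal I_{\ell,k}=\frac1K\sum_n\|W_{\ell,k}\|_{\ell,U_n}^2 .
\end{align}

We run the algorithm against a simulator that gradually \emph{releases} the hidden vectors. Initially none is released. A query $(w,n)$ is processed as follows.
\begin{enumerate}
\item[(a)] The first unreleased key $v_t$ is released if more than $K/4$ codes of position $t$ are already released.
\item[(b)] The simulator observes $Y_{i,n}(u)$ and the scalar $\langle Y_{i,n}'(u),\pi_\ell(y_i)\rangle$ for each block $i$. It returns the value and gradient of a modified loss, in which $\psi_{\ell,k}$ and $\lambda_t$ are replaced by zero for all vectors that were unreleased before this query.
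\item[(c)] The point $u$ is added to $U_n$, and every code with $\mathcal I_{\ell,k}>1$ is released.
\end{enumerate}

The answer in (b) is determined by the observations and the released vectors. To see this, consider a term of $F_4$ whose key is still unreleased after (a). Either both of its factors $\lambda_{t\pm1}$ are zero in the modified loss, or at most $K/4$ of its codes are released and the modified $\Gamma_t$ vanishes identically. The term drops out in both cases.

\emph{The last key is not released.} Releasing $v_T$ takes at least $T$ queries. It also requires more than $K/4$ released codes at every position. Since a code of level $\ell$ belongs to at most $2^\ell$ positions, Lemma~\ref{le:info} and $\sum_n|U_n|\le N$ would give
\begin{align}
\max\{TK/4,\,2^{j_0}\}\le\sum_{\text{released }(\ell,k)}2^\ell\le\sum_{\ell,k}2^\ell\,\mathcal I_{\ell,k}\le\frac{CN}{aK}.
\end{align}
For a small enough $c$, this and $N\ge T$ contradict~\eqref{eq:budget}.

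\emph{Unreleased vectors are not found.} The hidden vectors and the sample processes form a Gaussian family. Each observation, including a release, is a linear functional of that family. It is selected using only the algorithm's random seed and earlier observations. By induction on the observations, the conditional law of the family is the Gaussian law obtained by treating the selected functionals as fixed.

Consider a code $\theta_{\ell,k}$ in block $i$ that is unreleased when a query or the output is chosen. Let $E\subset\R^d$ be the orthogonal complement of the vectors $\pi_\ell(y_i)$ from earlier queries, so that $\dim E\ge d-N$. In an orthonormal basis adapted to $E$, the $d$ coordinates of the Gaussian family for this block are independent and identically distributed. The scalar observations in (b) involve no coordinate in $E$.

Conditioning also on all other hidden vectors can only decrease the covariance of $\theta_{\ell,k}$. After this conditioning, its coordinates in $E$ are independent, each with variance
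\begin{align}
\frac1{d\,(1+\mathcal I_{\ell,k})}\ge\frac1{2d}.
\end{align}
Its projection on $E$ therefore has conditional covariance at least $1/(2d)$ times the identity. The same holds for an unreleased key, about which nothing has been observed.

Among balls of a given radius, an isotropic Gaussian puts the most mass on the one centered at its mean. An unreleased vector thus lies within distance $1/2$ of the chosen point, $\sqrt Ky_i$ or $z_t$, with probability at most $\mathbb P(V\le d/2)$, where $V$ is chi-squared with $d-N$ degrees of freedom. This probability tends to zero as $d\to\infty$. So does the probability that a hidden vector has norm above $2$.

The number of hidden vectors does not depend on $d$. By a union bound over them and over the $N$ queries and the output, for large $d$ none of these events occurs with probability at least $1/2$. On that event, the modified loss agrees with the true loss near every query, so by induction the simulated and true runs coincide. The output then has $\lambda_T=0$, and Lemma~\ref{le:large} gives $\|\nabla F(\widehat{\w})\|\ge c_0$. By averaging, some fixed choice of hidden vectors of norm at most $2$ has this property with probability at least $1/2$. This proves (iii).

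\section{Application to Robust Regression}
We illustrate the critical exponent with an analytical example. Suppose that $\|\nabla Q\|\le G$ almost surely, and that smoothness holds only in the first moment:
\begin{align}\label{eq:first}
\E\|\nabla Q(w;\x)-\nabla Q(\bar w;\x)\|\le\delta\|w-\bar w\| .
\end{align}
Then $\nabla J$ is $\delta$-Lipschitz, and the mean-square increment of the noise is at most $2G\delta\|w-\bar w\|$. This is~\eqref{eq:holder} with $\beta=1/2$, $\sigma=G$ and $R=2G/\delta$. For $\epsilon\le\min\{G,\sqrt{\Delta\delta}\}$, Corollary~\ref{co:upper} gives
\begin{align}\label{eq:example}
O\Big(\frac{G^2}{\epsilon^2}+\frac{\Delta\delta G}{\epsilon^3}\log^2\frac{2G}\epsilon\Big)
\end{align}
gradient evaluations, compared with the SGD guarantee $O(\Delta\delta G^2/\epsilon^4)$.

For instance, let $\x=(\boldsymbol h,\boldsymbol\gamma)$ with $\|\boldsymbol h\|\le1$, and let the label $\boldsymbol\gamma$ have a conditional density bounded by $B$. Take the non-convex loss $Q(w;\x)=\min\{1,|\boldsymbol\gamma-\boldsymbol h^\top w|\}$. The derivative of $\min\{1,|\cdot|\}$ has total variation $4$, so shifting it by $r$ changes it by at most $4r$ in $L^1$. Hence~\eqref{eq:first} holds with $\delta=4B$, and~\eqref{eq:example} applies with $G=\Delta=1$, although the sample gradients are discontinuous.

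\section{Conclusion}
The modulus of the gradient noise, accumulated over dyadic snapshot distances as in~\eqref{eq:Lambda}, determines the gradient complexity of smooth non-convex stochastic optimization up to absolute constants. The rate $\epsilon^{-3}$ requires only a H\"older exponent above $1/2$. At the exponent $1/2$, a squared logarithm is both necessary and sufficient. The lower bound concerns the whole class of Assumption~\ref{as:noise} and uses Gaussian noise in high dimension. We have not determined whether the logarithms can be avoided in fixed dimension, or for the narrower class of bounded gradients satisfying~\eqref{eq:first}.

\end{document}
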